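# THE POLES OF THE LOCAL LINEAR ESTIMATE OF THE CONDITIONAL HAZARD FUNCTION FOR FUNCTIONAL ERGODIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local linear weights can be negative, so the denominator of the local linear conditional hazard estimate can vanish within the range of the data. We study the resulting poles. We assume that the responses are independent given the covariate sequence, that their tails vary little within the smoothing windows, and that the standardized weights have a limit law. The number of poles then converges in law to the number of sign changes of a random walk. This number is infinite when the variance inflation of the weights diverges, as happens when the distance is the locating function and the covariates are independent Gaussian elements of infinite rank in a Hilbert space. In the divergent case, if the relative bias vanishes and the sum of squared weights stays bounded, the survival odds at the first pole, divided by that sum, are asymptotically $\chi_1^2$. Under stronger bandwidth conditions we also obtain an exponential law for the number of poles and an equivalent for the conditional probability that there is none.

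AMS Mathematics Subject Classification: 62G05, 62G20, 60G50.
Key words and phrases: conditional hazard, local linear estimate, ergodic process, signed weights, random walk.

## 1. Introduction

A conditional hazard is a density divided by a survival function, and it is commonly estimated by the ratio of two smoothers. With kernel weights, the denominator stays positive until the data run out. With local linear weights it need not.

The functional local linear smoother considered here is due to [9], and [6] gives recent rates under mixing. It was applied to the hazard function in [8]. Following the ergodic framework of [12], the conditional distribution function was treated in [16] and the hazard function by Bassoudi, Belguerna, Daoudi and Laala [11]. Theorem 4.4 of [11] keeps the denominator away from zero on a fixed compact set, under a condition that balances the signs of the locating function.

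It is well known that a local linear distribution estimate may leave $[0,1]$, and repairs are proposed in [13], [4] and [17]. To our knowledge, the zeros of the estimated survival function have not been counted or located, even for a scalar covariate. We therefore ask: *how often does the estimate of [11] have poles, how many are there, and where is the first?*

We answer this for responses that are independent given the covariates and have locally comparable tails. The main example takes the distance as locating function, as in the radial regression of [14]. Under the ergodic and small ball conditions of Section 3, poles then occur with positive limiting probability in finite dimension, and their number diverges in infinite dimension. In the latter case let $\kappa$ be the effective dimension of the small ball. If the relative bias vanishes and the ball contains many more than $\kappa^2$ observations, the first pole occurs where the expected number still at risk is about $\kappa^2\chi^2_1$. No mixing condition is used.

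Our tools are the ballot theorem of Takács [10], fluctuation theory [18] and the moment method of Darling and Kac [5]. Sign changes of centred walks are counted in [2], and occupation times under small drift are studied in [7].

Section 2 defines the estimate and its poles, and Section 3 lists the assumptions. Section 4 contains the results and their proofs. Section 5 works out examples.

## 2. Model Formulation

Let $(X_i,Y_i)$ be a strictly stationary ergodic sequence in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Write $S^z=1-F^z$ for the conditional survival function at $z$. Fix $x\in\mathcal F$ and put $S=S^x$.

Let $\rho$ be the locating function, let $K\ge0$ vanish outside $[0,1]$, and set
$$d_i=d(x,X_i),\qquad \rho_i=\rho(X_i,x),\qquad K_i=K(d_i/h_K),\qquad \phi(r)=\mathbb P(d_1\le r).$$
Unless stated otherwise, sums run over $I=\{i\le n:d_i\le h_K\}$, and $N=|I|$. The weights of [11] are
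$$w_i=\frac{\Gamma_iK_i}{\sum_j\Gamma_jK_j},\qquad \Gamma_i=\sum_j\rho_j^2K_j-\rho_i\sum_j\rho_jK_j .$$
They are defined on $\mathcal D_n=\{\sum_j\Gamma_jK_j>0\}$. On this event $N\ge2$ and
$$\sum_iw_i=1,\qquad \sum_iw_i\rho_i=0. \tag{1}$$
For a distribution function $H$, put
$$J_i(y)=1-H\Big(\frac{y-Y_i}{h_H}\Big),\qquad \widehat S(y)=\sum_iw_iJ_i(y),\qquad \widehat h^x(y)=-\frac{\widehat S'(y)}{\widehat S(y)}.$$
This is estimate (3) of [11], with the kernel in the numerator read as $H'$.

Every such estimate ends at $y^*=\max_{i\in I}Y_i+h_H$. A **pole** is a boundary point of $\{\widehat S\ne0\}$ that is smaller than $y^*$. Since $\widehat h^x=-(\log|\widehat S|)'$, the estimate is unbounded near each pole. Let $R_n$ be the number of poles and $T_n$ the smallest zero of $\widehat S$. Then $R_n=0$ exactly when $\widehat S>0$ on $(-\infty,y^*)$, and otherwise $T_n$ is the first pole.

## 3. Assumptions and Notations

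Let $\mathbf X=(X_i)_{i\ge1}$, and let $C,c$ denote positive constants. Define
$$\lambda_n=\sum_iw_i^2,\qquad \sigma_n^2=N\lambda_n\ge1,\qquad \xi_i=Nw_i/\sigma_n .$$
Thus $\sigma_n^2$ is the variance inflation relative to equal weights. The empirical law $G_n$ of $(\xi_i)_{i\in I}$ has mean $1/\sigma_n$ and second moment $1$. We also put
$$\delta_n=\sup\Big\{\Big|\log\frac{S^{X_i}(y+v)}{S(y)}\Big|:\ i\in I,\ |v|\le h_H,\ S(y)\ge N^{-2}\Big\},\qquad \eta_n=\delta_n+\frac1N,$$
$$b_n=\sup_{S(y)\ge N^{-2}}\Big|\frac{\mathbb E(\widehat S(y)\mid\mathbf X)}{S(y)}-1\Big|.$$
All these quantities are functions of $\mathbf X$, and their limits are understood in probability.

**(A1)** Given $\mathbf X$, the $Y_i$ are independent with continuous survival functions $S^{X_i}$. The function $S$ is continuous, and strictly decreasing on $\{0<S<1\}$.

**(A2)** $H$ has a continuous density, positive on $(-1,1)$ and zero elsewhere.

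**(A3)** $\mathbb P(\mathcal D_n)\to1$, $N\to\infty$ and $\delta_n\to0$.

**(A4)** $G_n$ converges weakly to a nonrandom law $G$, and $\int|t|^3dG_n\to\int|t|^3dG<\infty$. The law $G$ is atomless or carried by $(0,\infty)$.

**(A5)** $b_n\to0$.

Under (A4), $\int t^2dG=1$ and $1/\sigma_n\to\mu:=\int t\,dG\ge0$. For $\rho=d$, we shall derive (A4) from the next two conditions.

**(A6)** $\phi>0$ on $(0,\infty)$, $h_K\to0$ and $n\phi(h_K)\to\infty$. For some filtration $(\mathfrak F_i)$ to which $(X_i)$ is adapted, and all positive $r_n\to0$,
$$\frac1{n\phi(r_n)}\sum_{i=1}^n\mathbb P(d_i\le r_n\mid\mathfrak F_{i-1})\to1\quad\text{in probability}.$$

**(A7)** One of the following holds as $h\to0$.

(i) $K=\mathbb I_{[0,1]}$ and, for some $D>0$, $\phi(th)/\phi(h)\to t^D$ for $0<t\le1$.

(ii) $K$ is continuous and positive on $[0,1]$. For some $\kappa(h)\to\infty$ and all $t\ge0$, the ratio $\phi(h-th/\kappa(h))/\phi(h)$ tends to $e^{-t}$ and is at most $Ce^{-ct}$.

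Assumption (A1) covers regression models whose independent errors are independent of the covariates. It excludes feedback from past responses to later covariates, which [11] allows.

Assumption (A3) is a tail condition, and it may fail for bounded responses. One has
$$\delta_n\le C(h_K^\beta+h_H)\log N \tag{2}$$
for small bandwidths in two standard cases. The first is $Y=r(X)+\varepsilon$ with Gaussian errors and a $\beta$-Hölder operator $r$, where the hazard is $O(\sqrt{\log N})$ on the range concerned. The second is a proportional hazards model with bounded baseline hazard and a $\beta$-Hölder log relative risk.

Assumption (A5) says that the relative bias vanishes. Since $\mathbb E(J_i(y)\mid\mathbf X)=\int S^{X_i}(y-h_Ht)H'(t)dt$ and $\sum|w_i|\le\sigma_n$,
$$b_n\le\sigma_n(e^{\delta_n}-1). \tag{3}$$

Assumption (A6) is a version in probability of the ergodic condition (H1)(iii) of [11]. The two cases of (A7) describe finite and infinite dimension.

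**Remark 3.1.** Hypothesis (H3) of [11] is
$$C_1d(x,z)\le|\rho(z,x)|\le C_2d(x,z). \tag{4}$$
Their hypothesis (H5)(ii), read as in [9], has the sample form $h_K\sum\rho_jK_j=o(\sum\rho_j^2K_j)$. With (4), this makes every $\Gamma_i$ eventually positive, so there is no pole when $K>0$ on $[0,1]$. But suppose that $d$ comes from a norm on a space of dimension at least two and that $\rho(\cdot,x)$ is continuous. Then (4) forces $\rho$ to keep one sign on the connected set $\mathcal F\setminus\{x\}$. Hence $\sum\rho_j^2K_j\le C_2h_K|\sum\rho_jK_j|$, and the balancing condition cannot hold. We do not assume it.

## 4. Main results

The first result holds at every sample size.

**Theorem 4.1.** *Under (A1) and (A2), on $\mathcal D_n$,*
$$\mathbb P(R_n\ge1\mid\mathbf X)\ge\frac{e^{-2\delta_n}}2\,\frac{\sum w_i^-}{\sum w_i^+}-\frac1N .$$
*If $d$ comes from a norm on a space of dimension at least two, and $\rho(\cdot,x)$ is continuous and satisfies (4), then $\sum w_i^-/\sum w_i^+\ge C_1\min_{i\in I}d_i/(C_2h_K)$.*

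Let $(W_k)$ be the random walk with step law $G$, started at $0$. Let $\tau=\min\{k\ge1:W_k>0\}$, and let $\mathcal E$ be a standard exponential variable.

**Theorem 4.2.** *Assume (A1)–(A4).*

*(i) If $\mu>0$, then $R_n$ converges in law to the number of sign changes of $(W_k)_{k\ge1}$, and*
$$\mathbb P(R_n=0)\to\exp\Big(-\sum_{k\ge1}\frac{\mathbb P(W_k\le0)}k\Big). \tag{5}$$

*(ii) If $\mu=0$, then $R_n\to\infty$ in probability.*

**Theorem 4.3.** *Assume (A1)–(A5), $\mu=0$ and $\lambda_n=O_{\mathbb P}(1)$. Then*
$$\frac1{\lambda_n}\,\frac{1-F^x(T_n)}{F^x(T_n)}\xrightarrow{\ \mathcal L\ }\chi_1^2 .$$
*Moreover, for $0<u_n\le1/2$, we have $\sup_{S(y)\ge u_n}|\widehat S(y)/S(y)-1|\to0$ in probability if and only if $u_n/\lambda_n\to\infty$ in probability.*

**Theorem 4.4.** *Assume (A1)–(A4) and $\mu=0$.*

*(i) If $\sigma_n^4\eta_n\to0$, then $R_n/\sigma_n\xrightarrow{\mathcal L}\mathcal E\int|t|\,dG$.*

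*(ii) If $\sigma_n^7\eta_n\to0$, then $\sigma_n\mathbb P(R_n=0\mid\mathbf X)\to1/\mathbb EW_\tau$ in probability.*

**Theorem 4.5.** *Let $\rho=d$. Assume (A1), (A2), (A6), (A7) and $\delta_n\to0$. Then $N/(n\phi(h_K))\to1$, and (A3) and (A4) hold.*

*(i) Under (A7)(i), $\sigma_n\to D+1$ and $G$ is the law of $D+1-(D+2)U^{1/D}$, with $U$ uniform on $[0,1]$. The limit $\pi_D$ in (5) is smaller than $1$, and $D\pi_D\to1$ as $D\to\infty$.*

*(ii) Under (A7)(ii), with $\kappa=\kappa(h_K)$, we have $\sigma_n/\kappa\to1$ and $G$ is the law of $\mathcal E-1$. Hence $R_n\to\infty$ in probability, and*
$$\begin{aligned}
\frac{n\phi(h_K)}{\kappa^2}\,\frac{1-F^x(T_n)}{F^x(T_n)}&\xrightarrow{\ \mathcal L\ }\chi^2_1&&\text{if } b_n\to0\text{ and }\kappa^2=O(n\phi(h_K)),\\
R_n/\kappa&\xrightarrow{\ \mathcal L\ }2\mathcal E/e&&\text{if }\kappa^4\eta_n\to0,\\
\kappa\,\mathbb P(R_n=0\mid\mathbf X)&\xrightarrow{\ \mathbb P\ }1&&\text{if }\kappa^7\eta_n\to0.
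\end{aligned}$$

Until the proof of Theorem 4.5, probabilities are conditional on $\mathbf X$, and we often drop the index $n$. Every subsequence has a further subsequence along which the assumed limits hold almost surely. We may therefore treat them as limits of deterministic sequences. The conditional conclusions then hold in probability, and the unconditional ones follow by bounded convergence.

The variables $U_i=S^{X_i}(Y_i)$ are independent and uniform. Let $S(y)\ge N^{-2}$. By the definition of $\delta$,
$$\begin{aligned}
U_i<e^{-\delta}S(y)&\ \Rightarrow\ Y_i>y+h_H\ \Rightarrow\ J_i(y)=1,\\
U_i>e^{\delta}S(y)&\ \Rightarrow\ Y_i<y-h_H\ \Rightarrow\ J_i(y)=0.
\end{aligned}\tag{6}$$
We use the decomposition
$$\widehat S=\mathbb E\widehat S+\frac\sigma NZ,\qquad Z(y)=\sum_i\xi_i\big(J_i(y)-\mathbb EJ_i(y)\big).$$

Let $W^{(n)}$ be the walk with step law $G_n$. Put $\psi(y,y')=1$ if exactly one of $y,y'$ is positive, and $\psi(y,y')=0$ otherwise. For $m\le\infty$, define
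$$L_m=\sum_{1\le k<m}\psi(W^{(n)}_k,W^{(n)}_{k+1}),\qquad Q_m=\#\{1\le k\le m:W_k^{(n)}=0\}.$$
Doob's inequality for the reverse martingale $W_k^{(n)}/k$ gives
$$\mathbb P(W^{(n)}_k\le0\text{ for some }k\ge m)\le\sigma^2/m. \tag{7}$$

The theorems rest on the following lemmas.

**Lemma 4.6.** *Under (A1) and (A2), for $N^{-2}\le u<1$ and $\varepsilon>0$,*
$$\mathbb E\sup_{S(y)\le u}Z(y)^2\le16e^\delta Nu,\qquad \mathbb E\sup_{S(y)\ge u}Z(y)^2\le16N(1-e^{-\delta}u), \tag{8}$$
$$\mathbb P\Big(\sup_{S(y)\ge u}\Big|\frac{\widehat S(y)}{S(y)}-1\Big|>b_n+\varepsilon\Big)\le\frac{64e^\delta\lambda_n}{\varepsilon^2u}. \tag{9}$$

**Lemma 4.7.** *Assume (A1) and (A2). For each integer $m\ge1$, the responses and $W^{(n)}$ can be coupled so that the following hold with an absolute constant $C$.*

*(i) Outside an event of probability at most $Cm^2\eta$, we have $R_n\ge L_m-2Q_m$.*

*(ii) Suppose $b_n\le1/4$. Outside an event of probability at most $C(m^2\eta+\sigma^2/m)$, we have $|R_n-L_\infty|\le2Q_\infty$, and $R_n=0$ if and only if $W^{(n)}_k>0$ for all $k\ge1$.*

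**Lemma 4.8.** *Let $G_n$ be any laws with second moment $1$, bounded third absolute moments and positive means $\mu_n\to0$. Suppose that $G_n\to G$ weakly, with $G$ atomless. Then*

*(i) $\mu_n^{-1}\mathbb P(W_k^{(n)}>0\text{ for all }k\ge1)\to1/\mathbb EW_\tau$;*

*(ii) $\mu_nL_\infty\xrightarrow{\mathcal L}\mathcal E\int|t|\,dG$ and $\mu_n\mathbb EQ_\infty\to0$.*

Part (i) of Lemma 4.8 is classical in heavy traffic theory (see [15]), and we prove it for completeness. Part (ii) is a small drift analogue of the crossing theorem in [2].

*Proof of Lemma 4.6.* We have $Z(y)=\int Z_0(y-h_Ht)H'(t)dt$, where
$$Z_0(y)=\sum_i\xi_i\big(\mathbb I_{\{Y_i>y\}}-S^{X_i}(y)\big).$$
Let $S(y_u)=u$, and let $\epsilon_i$ be independent random signs. Given the responses, $\sum\epsilon_i\xi_i\mathbb I_{\{Y_i>y\}}$ is a martingale as $y$ decreases. Symmetrization [3, Lemma 2.3.6] and Doob's inequality each cost a factor $4$, so
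$$\mathbb E\sup_{y\ge y_u-h_H}Z_0(y)^2\le16\sum_i\xi_i^2S^{X_i}(y_u-h_H)\le16e^\delta Nu .$$
This gives the first bound in (8). The same argument on the whole line extends that bound to $u\ge1$. Using $\mathbb I_{\{Y_i\le y\}}$ for $y\le y_u+h_H$ gives the second bound.

On the set $\{2^ju\le S<2^{j+1}u\}$, the probability that $\sigma|Z|/N>\varepsilon S$ somewhere is at most $32e^\delta\lambda_n2^{-j}/(\varepsilon^2u)$. Summing over $j\ge0$ gives (9). □

*Proof of Lemma 4.7.* We may assume $\delta\le1$ and $m<N$, since the bounds are otherwise trivial. Order the observations so that $U_{(1)}<\dots<U_{(N)}$, and put $\Sigma_0=0$ and $\Sigma_k=\xi_{(1)}+\dots+\xi_{(k)}$. The ordering is a uniform permutation. Coupling sampling with and without replacement, we get $\Sigma_k=W^{(n)}_k$ for all $k\le m$, except with probability at most $m^2/N$.

Each $(U_{(k)}/U_{(k+1)})^k$ is uniform. Hence, except with probability at most $e/N+\delta m(m+1)$,
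$$U_{(1)}>e^\delta N^{-2},\qquad U_{(k+1)}>e^{2\delta}U_{(k)}\quad(1\le k\le m).$$
On this event define $y_m<\dots<y_0$ by $S(y_0)=N^{-2}$ and $S(y_k)=(U_{(k)}U_{(k+1)})^{1/2}$. By (6), $J_{(j)}=\mathbb I_{\{j\le k\}}$ near $y_k$. The $J_i$ are nonincreasing, so $\widehat S=0$ on $[y_0,\infty)$ and
$$\frac N\sigma\widehat S(y)=\Sigma_{k-1}+\xi_{(k)}J_{(k)}(y),\qquad y_k\le y\le y_{k-1}. \tag{10}$$
On this interval $J_{(k)}$ equals $1$, then decreases strictly, then equals $0$.

For $k=1$, the only possible boundary point of $\{\widehat S\neq0\}$ is $y^*$, which is not a pole. For $2\le k\le m$, the interval contains at most one pole. If $\Sigma_{k-1}\Sigma_k\ne0$, it contains one exactly when the two signs differ. At most $2Q_m$ of these intervals have $\Sigma_{k-1}\Sigma_k=0$. So the number of poles above $y_m$ differs from $L_m$ by at most $2Q_m$, which proves (i).

For (ii), Chebyshev's inequality gives $\mathbb P(U_{(m)}<m/(2N))\le2/m$. Apply (9) with $u=m/(2N)$ and $\varepsilon=1/4$, and use (7). Except with further probability at most $C\sigma^2/m$, we obtain $\widehat S>0$ on $(-\infty,y_m]$ and $W_k^{(n)}>0$ for all $k\ge m$. Then every pole lies above $y_m$, $L_\infty=L_m$ and $Q_\infty=Q_m$. By (10), there is no pole exactly when $\Sigma_1,\dots,\Sigma_m>0$. □

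*Proof of Lemma 4.8.* The law $G$ has mean $0$ and variance $1$. We take $n$ large throughout.

(i) Let $p_n$ be the probability in question, and let $\tau_n$ be the first time at which $W^{(n)}$ is positive. By the duality lemma [18, XII.2],
$$\omega_n(\cdot)=\sum_{k\ge0}\mathbb P(\tau_n>k,\,-W_k^{(n)}\in\cdot)$$
is the renewal measure of the weak descending ladder heights. Its total mass gives $\mathbb E\tau_n=1/p_n$. Wald's identity then gives $\mathbb EW^{(n)}_{\tau_n}=\mu_n/p_n$.

Almost surely $\tau<\infty$ and $W_k\ne0$ for all $k\ge1$, so $W^{(n)}_{\tau_n}\to W_\tau$ in law. Since $G_n((-\infty,-c])\ge c$, each descending ladder step has size at least $c$ with probability at least $c$. Thus $\omega_n([j,j+1))\le C$ for all $j$. For $y\ge1$ it follows that
$$\mathbb P(W_{\tau_n}^{(n)}>y)=\int G_n((y+u,\infty))\,\omega_n(du)\le C\sum_{j\ge0}(y+j)^{-3}\le Cy^{-2}.$$
By uniform integrability, $\mu_n/p_n\to\mathbb EW_\tau$.

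(ii) Put $\nu_n=\mu_n\sum_{k\ge0}\mathbb P(W_k^{(n)}\in\cdot)$. We first show that
$$\sup_y\nu_n([y,y+1])\le C,\qquad \nu_n\to\text{Lebesgue measure vaguely}. \tag{11}$$
As in the discrete Tanaka formula, let
$$q_n(y)=\int\big[(y+t)^--y^-+t\,\mathbb I_{\{y\le0\}}\big]G_n(dt)=\int|y+t|\,\psi(y,y+t)\,G_n(dt),$$
and define $q$ from $G$ in the same way. Then $0\le q_n(y)\le C/(1+y^2)$ and $q_n\to q$ uniformly. Also $q$ is continuous, $q(0)>0$ and $\int q=1/2$.

The Marcinkiewicz–Zygmund inequality gives $\mathbb E|W^{(n)}_k-k\mu_n|^3\le Ck^{3/2}$. Hence $\mathbb P(W_k^{(n)}\le0)\le C(k\mu_n^2)^{-3/2}$, and $\mathbb E(W_k^{(n)})^-\to0$ as $k\to\infty$. By telescoping, Lyapunov's central limit theorem and dominated convergence,
$$\int q_n\,d\nu_n=\mu_n^2\sum_{k\ge0}\mathbb P(W_k^{(n)}\le0)\to\int_0^\infty\Phi(-\sqrt t)\,dt=\frac12, \tag{12}$$
where $\Phi$ is the standard normal distribution function. Since $q_n\ge c$ on $[-c,c]$, we get $\nu_n([-c,c])\le C$. The strong Markov property gives $\nu_n([y,y+c])\le\nu_n([-c,c])$, which proves the bound in (11).

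The measure $\nu_n-\nu_n*G_n$ is a mass $\mu_n$ at $0$. Together with that bound, this shows that every vague limit point satisfies $\nu=\nu*G$. By the Choquet–Deny theorem [18, XI.9], bounded continuous solutions of $g=g*G$ are constant when $G$ is not arithmetic. Apply this to the convolution of $\nu$ with any continuous function of compact support. It follows that $\nu$ is a multiple of Lebesgue measure, and (12) shows that the multiple is $1$. This proves (11).

Now start the walk at $z$ and let $L=\sum_{k\ge0}\psi(W_k^{(n)},W_{k+1}^{(n)})$. Put $g_{n,j}(z)=\mu_n^j\mathbb E_z\binom Lj$. The Markov property gives $g_{n,0}=1$ and
$$g_{n,j}(z)=\int f_{n,j}(z+y)\,\nu_n(dy),\qquad f_{n,j}(y)=\int\psi(y,y+t)\,g_{n,j-1}(y+t)\,G_n(dt).$$
Let $f(y)=\int\psi(y,y+t)G(dt)$. This function is continuous except at $0$, and $\int f=\alpha:=\int|t|\,dG$.

Suppose that $g_{n,j-1}$ is uniformly bounded and tends to $\alpha^{j-1}$ locally uniformly. Then $f_{n,j}(y)\le C_j/(1+y^2)$. The distribution functions of $G_n$ converge uniformly, so $f_{n,j}\to\alpha^{j-1}f$ uniformly. By (11), $g_{n,j}$ is uniformly bounded and $g_{n,j}(z_n)\to\alpha^j$ whenever $z_n$ converges. This completes the induction.

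Taking $z=0$ gives $\mathbb E(\mu_nL)^j\to j!\,\alpha^j$, and these moments determine the law of $\alpha\mathcal E$. Finally, $|L-L_\infty|\le1$ and $\mu_n\mathbb EQ_\infty\le\nu_n(\{0\})\to0$. □

*Proof of Theorem 4.1.* We use the ballot theorem of Takács [10, §13]: if $c_i\ge0$ and $\sum c_i=1$, then the reciprocal of $\sup_{u>0}u^{-1}\sum c_i\mathbb I_{\{U_i\le u\}}$ is uniform on $[0,1]$.

Put $A_\pm=\sum w_i^\pm$ and $A_\pm(u)=\sum w_i^\pm\mathbb I_{\{U_i\le u\}}$. We may assume $A_->0$ and $\delta<\infty$. The two processes involve disjoint sets of indices, so
$$M_\pm:=\sup_{u>0}A_\pm(u)/u=A_\pm/\Theta_\pm$$
with independent uniform variables $\Theta_\pm$. Since $A_-<A_+$, the event
$$\{\Theta_-<e^{-2\delta}(A_-/A_+)\Theta_+\}\cap\{\min_iU_i\ge N^{-2}\}$$
has probability at least the stated bound.

On this event $e^{2\delta}M_+<M_-$. The supremum $M_-$ is attained at some $v=U_j$, and $N^{-2}\le v\le\Theta_-<e^{-2\delta}$. Choose $\ell>1$ with $\ell e^\delta v<1$ and $\ell e^{2\delta}M_+<M_-$, and let $S(y)=\ell e^\delta v$. By (6),
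$$\widehat S(y)\le A_+(\ell e^{2\delta}v)-A_-(v)\le v(\ell e^{2\delta}M_+-M_-)<0,$$
so there is a pole.

For the second claim, $\rho$ has one sign by Remark 3.1. Then (1) gives $\sum w_i^+|\rho_i|=\sum w_i^-|\rho_i|$, and (4) finishes the proof. □

*Proof of Theorem 4.2.* For fixed $m$, $(W_k^{(n)})_{1\le k\le m}$ converges in law to $(W_k)_{1\le k\le m}$, whose coordinates are almost surely nonzero. So the signs converge jointly in law and $\mathbb P(Q_m>0)\to0$.

If $\mu>0$, then $\sigma_n\to1/\mu$, and $b_n\to0$ by (3). Apply Lemma 4.7(ii) and (7), which also holds for $W$ with $1/\mu$ in place of $\sigma$. Letting $n\to\infty$ and then $m\to\infty$ gives the limit law, and also
$$\mathbb P(R_n=0)\to\mathbb P(W_k>0\text{ for all }k\ge1).$$
This equals (5) by the Sparre Andersen–Spitzer formula [18, XII.7].

If $\mu=0$, the nondegenerate centred walk $W$ changes sign infinitely often. Lemma 4.7(i) then gives (ii). □

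*Proof of Theorem 4.3.* By tightness it suffices to treat bounded sequences $\lambda_n$. Passing to a subsequence, let $\lambda_n\to\lambda\in[0,\infty)$. Fix $0<a<M<1/\lambda$, and define $y(t)$ on $[a,M]$ by $S(y(t))=\lambda_nt$. For large $n$ these levels lie in $[N^{-2},1)$, because $\lambda_n\ge1/N$. Put
$$V_n(t)=\frac{\widehat S(y(t))}{\lambda_n}=\sum_iV_{ni}(t),\qquad V_{ni}(t)=\frac{\xi_i}\sigma J_i(y(t)).$$
By (A5), $\mathbb EV_n(t)\to t$ uniformly. By (6), for $s\le t$, both $\mathbb EJ_i(y(s))$ and $\mathbb E[J_i(y(s))J_i(y(t))]$ lie between $e^{-\delta}\lambda_ns$ and $e^\delta\lambda_ns$. Since $\sum\xi_i^2/\sigma^2=1/\lambda_n$ and $\sigma\to\infty$,
$$\operatorname{Cov}(V_n(s),V_n(t))\to s-\lambda st,\qquad \sum_i\mathbb E\|V_{ni}\|_\infty^3\le\frac{e^\delta M}\sigma\int|u|^3G_n(du)\to0 .$$
Each $J_i(y(\cdot))$ is nondecreasing with values in $[0,1]$. Therefore
$$\sum_i\mathbb E\sup_{r,r'\in[s,t]}|V_{ni}(r)-V_{ni}(r')|^2\le v_n(t)-v_n(s),\qquad v_n(t)=\sum_i\frac{\xi_i^2}{\sigma^2}\mathbb EJ_i(y(t)).$$
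The function $v_n$ is continuous and nondecreasing, and $v_n(t)\to t$ uniformly. So the bracketing numbers are at most $1+CM\varepsilon^{-2}$.

The bracketing central limit theorem [3, Theorem 2.11.9] gives asymptotic tightness of the centred sums under a Lindeberg condition on the envelopes, asymptotic $L^2$ equicontinuity, and a bracketing entropy integral that vanishes at zero. All three have just been checked. The finite-dimensional laws converge by Lyapunov's theorem. Hence $V_n$ converges in law, for the uniform norm on $[a,M]$, to
$$V(t)=(1-\lambda t)\big(s_t+B(s_t)\big),\qquad s_t=\frac t{1-\lambda t},$$
where $B$ is a standard Brownian motion. Note that $\mathbb P(\min_{[a,M]}V=0)=0$.

Next consider the probability that $\widehat S\le0$ somewhere on $(-\infty,y(M)]$. If $\lambda=0$, its upper limit is at most $C/M$ by (9). If $\lambda>0$ and $\lambda M>1/2$, then eventually $\mathbb E\widehat S\ge1/2$ on that half-line, and (8) bounds the upper limit by $64\lambda(1-\lambda M)$. Both bounds vanish as $M\uparrow1/\lambda$.

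The event $\{S(T_n)<\lambda_na\}$ means that $\widehat S>0$ on $(-\infty,y(a)]$. By time inversion and the reflection principle,
$$\begin{aligned}
\mathbb P(S(T_n)<\lambda_na)&\to\mathbb P(s+B(s)>0\text{ for all }s\ge s_a)\\
&=\mathbb P\Big(\min_{r\le1/s_a}B(r)>-1\Big)=\mathbb P(\chi_1^2<s_a).
\end{aligned}$$
With $t_n=S(T_n)/\lambda_n$, this gives $t_n/(1-\lambda_nt_n)\to\chi_1^2$ in law, which is the first claim.

In the second claim, sufficiency follows from (9). Conversely, on $\{u_n\le\ell\lambda_n\}$ we have $u_n/(1-u_n)\le2\ell\lambda_n$. There the conditional probability of $S(T_n)\ge u_n$ is at least $\mathbb P(\chi_1^2>2\ell)-o_{\mathbb P}(1)$, and the relative error at $T_n$ equals $1$. So consistency forces $\mathbb P(u_n\le\ell\lambda_n)\to0$ for every $\ell$. □

*Proof of Theorem 4.4.* In both cases $b_n\to0$ by (3). Take $m=\lceil(\sigma^2/\eta)^{1/3}\rceil$ in Lemma 4.7(ii). The exceptional probability is then at most $C(\sigma^4\eta)^{1/3}$, which is $o(1)$ in case (i) and $o(1/\sigma)$ in case (ii). Apply Lemma 4.8 with $\mu_n=1/\sigma_n$. □

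*Proof of Theorem 4.5.* Probabilities are now unconditional. The martingale
$$\sum_{i=1}^n\big(\mathbb I_{\{d_i\le r\}}-\mathbb P(d_i\le r\mid\mathfrak F_{i-1})\big)$$
has variance at most $n\phi(r)$. So by (A6), whenever $r_n\to0$ and $n\phi(r_n)\to\infty$,
$$\#\{i\le n:d_i\le r_n\}/(n\phi(r_n))\to1. \tag{13}$$
In particular $N/(n\phi(h_K))\to1$. Let $\bar K=N^{-1}\sum K_i$, and let $\bar d$ and $v_d$ be the mean and variance of the $d_i$ with weights $K_i$. Then $\mathcal D_n=\{v_d>0\}$ and
$$Nw_i=\frac{K_i}{\bar K}\Big(1+\frac{\bar d(\bar d-d_i)}{v_d}\Big). \tag{14}$$

(i) By (13), the empirical law of the $d_i/h_K$ tends to that of $U^{1/D}$. This law has mean $D/(D+1)$ and variance $D/((D+1)^2(D+2))$. Hence $\mathbb P(\mathcal D_n)\to1$ and, uniformly in $i$,
$$Nw_i=(D+1)\big(D+1-(D+2)d_i/h_K\big)+o_{\mathbb P}(1).$$
The variable $D+1-(D+2)U^{1/D}$ has mean $1/(D+1)$ and second moment $1$. This gives $\sigma_n\to D+1$ and (A4).

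That variable is negative with positive probability, so $\pi_D<1$. As $D\to\infty$ it tends in law to $\mathcal E-1$, with bounded third absolute moments. For the step $\mathcal E-1$, lack of memory makes $W_\tau$ standard exponential. Lemma 4.8(i) gives $D\pi_D\to1$.

(ii) Put $e_i=\kappa(1-d_i/h_K)$. By (13), their empirical law tends to that of $\mathcal E$. The exponential bound in (A7)(ii) gives $\mathbb E\sum e_i^4\le Cn\phi(h_K)$, so their empirical moments of order at most three converge too.

Since $K_i=K(1-e_i/\kappa)$, we have $\bar K\to K(1)$, and the weighted mean $\bar e$ and variance $v_e$ both tend to $1$. Thus $\mathbb P(\mathcal D_n)\to1$, and (14) becomes
$$Nw_i=\frac{K_i}{\bar K}\Big(1+\frac{(\kappa-\bar e)(e_i-\bar e)}{v_e}\Big).$$
So $Nw_i/\kappa-(e_i-1)\to0$ uniformly over bounded $e_i$. With probability tending to one, $|Nw_i/\kappa|\le C(1+e_i)$ for all $i$. This proves $\sigma_n/\kappa\to1$ and (A4). The remaining claims follow from Theorems 4.2–4.4, since $\mathbb E|\mathcal E-1|=2/e$ and $\mathbb EW_\tau=1$. □

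## 5. Numerical Examples

The values below are computed from the theorems, not simulated. Throughout, $\rho=d$, and (A1) and (A2) hold.

**Example 5.1 (two-parameter curves).** The curves simulated in [11] depend on two real parameters, so consider Theorem 4.5(i) with $D=2$. The step is $3-4\sqrt U$, which gives $\mathbb P(W_1>0)=9/16$ and $\mathbb P(W_2>0)=21/32$. By exchangeability of the two steps,
$$\pi_2\le\mathbb P(W_1>0,W_2>0)=\frac12\Big(\frac{81}{256}+\frac{21}{32}\Big)=\frac{249}{512}.$$
So the limiting probability of a pole exceeds one half.

**Example 5.2 (Gaussian curves with an ergodic mean).** Let $X_i=\zeta_i+\theta_i$ in a separable Hilbert space. The $\zeta_i$ are independent copies of a centred Gaussian element with infinitely many positive covariance eigenvalues $\ell_j$. The sequence $(\theta_i)$ is stationary, ergodic and independent of $(\zeta_i)$. Both $\theta_i$ and $x$ belong to the Cameron–Martin space $\mathbb H$. The sequence $(X_i)$ need not be mixing.

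Let $\phi_0(r)=\mathbb P(\|\zeta_1\|\le r)$. For $v\in\mathbb H$, the ratio $\mathbb P(\|\zeta_1-v\|\le r)/\phi_0(r)$ is at most $1$ and tends to $\exp(-|v|_{\mathbb H}^2/2)$ as $r\to0$ [19]. Let $\mathfrak F_i$ be generated by all the $\theta_j$ and by $\zeta_1,\dots,\zeta_i$. Then
$$\mathbb P(d_i\le r\mid\mathfrak F_{i-1})/\phi_0(r)\to\exp(-|x-\theta_i|_{\mathbb H}^2/2)$$
in $L^1$, uniformly in $i$ by stationarity. Hence $\phi\sim c\phi_0$, and the ergodic theorem gives the limit in (A6).

By [1, Theorem 2 and Remark 3], $\phi_0$ satisfies the limit in (A7)(ii) with
$$\kappa(r)=2\gamma r^2,\qquad\text{where }\gamma\text{ solves }\quad r^2=\sum_j\frac{\ell_j}{1+2\gamma\ell_j}.$$
The exponential bound follows from the limit at $t=1$ and the log-concavity of $\phi_0$. Both properties pass to $\phi$.

If $\ell_j\asymp j^{-a}$, then $\kappa(r)\asymp r^{-2/(a-1)}$. Suppose that (2) holds with $\beta=1$, that $h_H\le h_K$, and that $n\phi(h_K)=h_K^{-p}$ for some $p\ge2$. Then $\eta_n=O_{\mathbb P}(h_K\log(1/h_K))$. For $K$ as in (A7)(ii), Theorem 4.5(ii) and (3) give:

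- $R_n\to\infty$ for every $a>1$;
- the $\chi_1^2$ law for $a>3$;
- the exponential law for $a>9$;
- the equivalent $1/\kappa$ for the conditional probability of no pole, for $a>15$.

**Example 5.3 (poles in a fixed interval).** Let the $X_i$ be independent Brownian motions in $L^2[0,1]$, with $x=0$ and $K=\mathbb I_{[0,1]}$. Let the $Y_i$ be standard exponential and independent of $\mathbf X$. Here $\kappa(r)\sim1/(4r^2)$ and $-\log\phi(r)\sim1/(8r^2)$.

Choose $n\phi(h_K)=\kappa^2$ and $h_H=(\log n)^{-1/2}$. Then $\kappa\sim2\log n$, so the bandwidth conditions (H5)(iii) of [11] hold. Also $\delta_n\le h_H$, $b_n\le e^{h_H}-1$ and $\lambda_n\to1$. By Theorem 4.5,
$$\mathbb P(T_n\le y)\to\mathbb P\big(\chi_1^2\ge1/(e^y-1)\big),\qquad y>0.$$
A pole precedes the median with limiting probability $\mathbb P(\chi_1^2\ge1)\approx0.317$. Every nondegenerate compact interval of $(0,\infty)$ contains a pole with probability bounded away from zero. So the balancing condition of Remark 3.1 cannot simply be omitted from Theorems 4.1 and 4.4 of [11].

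## 6. Conclusion

For conditionally independent responses with locally comparable tails, the limit laws of the poles depend only on the weights. They involve neither the response distribution nor the speed of the ergodic theorem. Under the assumptions of Theorem 4.3, the estimate has no pole below the conditional quantile of order $1/(1+3.84\sum w_i^2)$, with limiting probability about $0.95$. This order can be computed before any response is observed.

Three points remain open. We have not treated feedback from responses to later covariates. We have not derived (A5) from Lipschitz continuity for covariates as rough as Brownian motion. The exponents $4$ and $7$ in Theorem 4.4 come from the coupling and are not claimed to be optimal.
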